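# Low-Rank Process Tomography in Diamond Norm with Non-Adaptive Single-Qubit Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn a $k$-qubit channel of Kraus rank at most $r$ to diamond-norm accuracy $\epsilon$, when qubits are prepared and measured individually and all settings are chosen in advance. We show that $9^k\,\mathrm{poly}(k,r,1/\epsilon)$ samples suffice, using random Pauli eigenstates as inputs and measuring each output qubit along one of six fixed axes. No ancilla, spectral gap or genericity assumption is needed. We also show that every non-adaptive single-qubit experiment needs $\Omega(9^k/k)$ samples, already at rank two and accuracy $1/3$. The sampling complexity is therefore $9^{k+o(k)}$ whenever $r\ge2$, $\epsilon\le1/3$ and $\log(r/\epsilon)=o(k)$. By comparison, converting the guarantee of projected least squares to the diamond norm gives $36^k$. If only the three Pauli axes are measured, our upper bound holds with base $6+3\sqrt2\approx10.24$. The estimator certifies its own accuracy without a rank assumption. Its classical post-processing is not computationally efficient.

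## 1 Introduction

Quantum process tomography (QPT) reconstructs an unknown channel from measurement data [1]. In its usual laboratory form, each qubit is prepared and measured separately, and the settings are fixed before the experiment starts. The channels of interest are noisy gates, often modelled by a small number $r$ of Kraus operators. The error measure that controls their behaviour inside a larger computation is the diamond norm. We ask how many samples this combination requires.

Surawy-Stepney, Kahn, Kueng and Guţă [2] analysed such experiments with the projected least squares (PLS) method, building on [3]. For $k$ qubits and dimension $d=2^k$, they showed that $O(9^kkr^2/\epsilon^2)$ Pauli samples determine the Choi state to trace-norm accuracy $\epsilon$. This is an average over inputs. Passing to the diamond norm loses a factor $d$ in accuracy, which raises the sample size from $9^k\approx d^{3.17}$ to $36^k\approx d^{5.17}$. The refinement of PLS in [4] also concerns the Choi state. We know of no earlier diamond-norm bound that improves on this conversion for all low-rank channels in single-qubit experiments.

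Sharp diamond-norm results are known when entangling operations are allowed. They cover full-rank channels without quantum memory [5, 6] and low-rank channels with quantum memory [7, 8]. Closest to our problem, Chen and Oufkir [9] learn rank-$r$ channels without quantum memory from $O(d^2r^2\log d/\epsilon^2)$ uses. Their protocol measures system and ancilla in a global Haar-random basis. It also adapts the entangled input, unless the Choi spectrum has a gap. For single-qubit measurements, the optimal exponents are known for pure states [10] and general states [11].

In this work we find the optimal exponent for low-rank channels in non-adaptive single-qubit experiments. For fixed $r\ge2$ and $\epsilon\le1/3$, the sampling complexity $N^*$ in diamond norm satisfies

$$
\Omega(9^k/k)\;\le\;N^*\;\le\;O(9^kk^{12}).
$$

The exponential sample size of the average-case PLS bound is thus enough for a worst-case guarantee, and it is optimal for that task. The upper bound uses six measurement axes per qubit. With the three Pauli axes of [2] we obtain $d^{3.36}$, up to polynomial factors in $k$, $r$ and $1/\epsilon$.

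The difficulty comes from Kraus operators that act on only a few input directions. Such an operator contributes a constant to the diamond norm, but has weight of order $1/d$ in the Choi state. Our lower bound hides a single phase in such an operator. The upper bound must show that searching through all input and output directions costs hardly more than measuring this one phase. A union bound over directions would lose a further factor $d$.

We avoid this loss in two stages. First, for any specified input vector, we locate the support of its output by repeatedly halving a subspace. Each halving estimates a positive operator that dominates the output and has a less noisy estimator. Second, trace preservation certifies that the channel has been learned on half of the remaining input space, and we repeat on the other half. Both stages take place entirely in post-processing.

The second stage is related to [9], where a Nyström approximation and its failure to preserve the trace guide the choice of new physical inputs. The first is related in spirit to the recursion over qubits in [10]. Other borrowed tools are credited where they are used.

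**Roadmap.** Section 2 fixes notation. Section 3 describes the experiment and its linear estimators, and Section 4 defines the channel estimator. Section 5 states the main results. All proofs are in the appendices.

## 2 Background

A channel has a Kraus representation and an associated Stinespring isometry,

$$
\mathcal C(\rho)=\sum_aK_a\rho K_a^*,\qquad V=\sum_aK_a\otimes|a\rangle .
$$

Its *rank* is the least possible number of Kraus operators. For a unit vector $\phi$ we abbreviate $\mathcal C(|\phi\rangle\langle\phi|)$ to $\mathcal C(\phi)$.

We use the unnormalised Choi matrix $J=d\Phi$, where $\Phi$ is the Choi state. It satisfies

$$
\mathrm{Tr}[(O\otimes Q^\top)J]=\mathrm{Tr}[O\,\mathcal C(Q)].
$$

We identify $|\psi\rangle\otimes|\bar\phi\rangle$ with $|\psi\rangle\langle\phi|$. Then $J$ acts on $d\times d$ matrices by $J(S)=\sum_a\mathrm{Tr}(K_a^*S)K_a$.

Let $\|\cdot\|_p$ denote the Schatten norms. The diamond norm of a difference $\Delta$ of channels is [12]

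$$
\|\Delta\|_\diamond=\max_{\rho}\big\|(\mathbb 1\otimes\sqrt\rho)\,J_\Delta\,(\mathbb 1\otimes\sqrt\rho)\big\|_1, \tag{1}
$$

where $\rho$ ranges over states. Channels with isometries $V,V'$ are at diamond distance at most $2\|V-V'\|_\infty$.

We write $\Pi_U$ for the projection onto a subspace $U$. The normalised trace is $\tau$, and $\|A\|_{\tau,p}=\tau(|A|^p)^{1/p}$. The binary entropy in bits is $h$. The letter $C$ denotes an absolute constant that may change from line to line.

For a list $x=(x_1,\dots,x_k)$ of unit vectors in $\mathbb R^3$, put

$$
\rho_x=\bigotimes_{i}\frac{\mathbb 1+x_i\cdot\sigma}{2},\qquad X_x=\bigotimes_{i}\frac{\mathbb 1+3x_i\cdot\sigma}{2}.
$$

The matrices $X_x$ are the summands of the usual least-squares estimator [3]. For a Pauli string $P$ of weight $|P|$, let $x^P=\mathrm{Tr}(P\rho_x)$. Then

$$
\mathrm{Tr}(A\rho_x)=\sum_P\tau(PA)\,x^P,\qquad \mathrm{Tr}(AX_x)=\sum_P3^{|P|}\tau(PA)\,x^P. \tag{2}
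$$

## 3 Experimental procedure and linear estimators

### 3.1 The experiment

Each run consists of three independent steps.

1. Draw $x$ uniformly from $\{\pm e_1,\pm e_2,\pm e_3\}^k$ and prepare the Pauli eigenstate $\rho_x$.
2. Apply $\mathcal C$.
3. Measure each qubit along one of the six vertex axes of a regular icosahedron, chosen independently and uniformly.

The signed axes observed form a list $y$ of $k$ icosahedron vertices. We write $\mathsf E_x,\mathsf E_y$ for uniform averages and $\mathbb E$ for expectation in the experiment. The pair $(x,y)$ has density $d\,\mathrm{Tr}[\rho_y\mathcal C(\rho_x)]$ with respect to the uniform measure.

For both sets of directions, odd moments vanish and $\mathsf E\,uu^\top=\mathbb 1/3$. Hence $\mathsf E_xx^Px^{P'}=3^{-|P|}\delta_{PP'}$, and (2) gives

$$
d\,\mathsf E_x\mathrm{Tr}(AX_x)\rho_x=A,\qquad \mathbb E[X_y\mid x]=\mathcal C(\rho_x). \tag{3}
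$$

The icosahedron is a spherical 5-design, so it also satisfies

$$
\mathsf E_u(b\cdot u)^2(z\cdot u)^2=\frac{|b|^2|z|^2+2(b\cdot z)^2}{15}\ \ge\ \frac{(b\cdot z)^2}{5}. \tag{4}
$$

Our lower bound applies to a much wider class of experiments.

**Definition 1.** A *non-adaptive local experiment* consists of independent runs, each using the channel once, with settings chosen in advance and possibly at random. Each run has finitely many outcomes $o$, with probabilities $\mathrm{Tr}(E_oJ)$. Every $E_o$ is a non-negative combination of tensor products of $2k$ single-qubit projections.

This includes arbitrary product inputs with single-qubit measurements. It also includes both Pauli scenarios of [2], with and without an ancilla.

### 3.2 Linear estimators

For Hermitian $Q$ define

$$
\nu(Q)=\mathsf E_x\mathrm{Tr}(QX_x)^2=\sum_P3^{|P|}\tau(PQ)^2 .
$$

**Proposition 1.** *For every operator $Z$ on $\mathbb C^d\otimes\mathbb C^d$ there is a function $\hat z(x,y)$ such that, for every channel,*

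$$
\mathbb E\hat z=\mathrm{Tr}(ZJ),\qquad \mathbb E|\hat z|^2\le9^k\|Z\|_2^2 .
$$

*If $Z=O\otimes Q^\top$ with $O,Q$ Hermitian, then $\mathbb E\hat z^2\le6^k\|O\|_2^2\,\nu(Q)$.*

The proof exploits the freedom in choosing an unbiased estimator for an overcomplete measurement, as studied in [13, 14]. Medians of means, used as in [15], then give matrix estimates.

**Lemma 1.** *Let $A$ be an unknown linear map between known spaces of dimension at most $M$. Suppose that, for all unit vectors $\psi,\phi$, the entry $\langle\psi|A|\phi\rangle$ has an unbiased single-run estimator with second moment at most $v$. If $\eta^2\le v$, then*

$$
Cv\eta^{-2}M\log(2/\delta)
$$

*runs give an estimate with $\|\hat A-A\|_\infty\le\eta$, with probability at least $1-\delta$. For Hermitian $A$, the entries with $\psi=\phi$ suffice and $\hat A$ is Hermitian.*

Both statements are proved in Appendix A.

## 4 Method of estimation

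### 4.1 Locating the output of one input

The following routine takes a vector $\phi$ as a classical description. The state $\phi$ may be highly entangled, and it is never prepared.

**Proposition 2 (Halving).** *Let $\mathcal C$ have rank at most $r$, and let $\xi,\delta\in(0,1)$. Given a unit vector $\phi$ and a subspace $U$ of dimension $M\ge4/\xi$, there is a routine that uses*

$$
C\,9^kk^3r\,\xi^{-3}\log(d/\delta)
$$

*runs and returns a subspace $U'\subseteq U$. With probability at least $1-\delta$,*

$$
\dim U'\le M/2,\qquad \mathrm{Tr}[(\Pi_U-\Pi_{U'})\,\mathcal C(\phi)]\le3r\xi .
$$

The proof, in Appendix B, estimates a *cover* of $\mathcal C(\phi)$, by which we mean a positive operator that dominates it. Covers are obtained by averaging over subsets of qubits that are ignored. Ignoring qubits increases the trace of the cover and, in the range we use, reduces the noise of its estimator. Both effects can be kept within budget at every dimension $M$.

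### 4.2 The channel estimator

**Algorithm 1.** The parameters are an integer $1\le r\le d^2$ and $\epsilon,\delta\in(0,1)$. Set

$$
\theta=\frac{\epsilon}{26},\qquad\gamma=\frac{\theta^2}{36k},\qquad\xi=\frac{\gamma}{3kr}.
$$

Start with $W=\mathbb C^d$, and repeat Steps 1–3 while $m=\dim W>0$. Every estimation stage uses a fresh batch of the recorded runs.

*Step 1: locate the outputs.* Choose an orthonormal basis of $W$. For each basis vector, start from $\mathbb C^d$ and apply the halving routine until the dimension is below $4/\xi$. All basis vectors share the same batches. Abort if any call fails to halve the dimension. Let $U$ be the sum of the $m$ resulting subspaces.

*Step 2: find the dominant directions.* Put $\lambda=\gamma m/r$. Let $J_{U,W}$ be the compression of $J$ to the matrices satisfying $S=\Pi_US\Pi_W$. Estimate it by $\hat J$ to operator-norm accuracy $\lambda$.

Among the $r$ largest eigenvalues of $\hat J$, retain those with $\hat\lambda_i>\lambda$. Let $s_i$ be their orthonormal eigenvectors, and set $S_i=s_i/(\hat\lambda_i+\lambda)^{1/2}$. Pad the list with zeros to length $r$.

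*Step 3: certify half of the inputs.* Let $U_0$ be the sum of the ranges of the matrices $S_i$, so that $\dim U_0\le rm$. Estimate

$$
B=\sum_{i=1}^r\Pi_{U_0}J(S_i)\Pi_W\otimes|i\rangle\ :\ W\to\mathbb C^d\otimes\mathbb C^r
$$

by $\hat B$ to operator-norm accuracy $\gamma$. Let $W'$ be spanned by the right singular vectors of $\hat B$ with singular value at least $1-11\gamma$. Abort if $\dim W'\le m/2$. Otherwise store $(\hat B,W')$ and replace $W$ by $W\ominus W'$.

*Step 4: join the pieces.* The loop stores at most $k$ pairs $(\hat B_t,W'_t)$. Let each $L_t$ range over an operator-norm $\theta/(2k)$-net of the contractions $\mathbb C^r\to\mathbb C^{rk}$, and form

$$
V_{\mathbf L}=\sum_t(\mathbb 1\otimes L_t)\hat B_t\Pi_{W'_t}. \tag{5}
$$

The polar isometries of the injective $V_{\mathbf L}$ define a finite set $\mathcal F$ of channels. Abort if it is empty. Otherwise choose $\hat{\mathcal C}\in\mathcal F$ by the minimum-distance rule of Appendix C.2.

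## 5 Error bounds and sampling complexities

**Theorem 1.** *Algorithm 1 uses at most*

$$
N=C\,9^k\,k^{12}\,r^4\,\epsilon^{-6}\log(2/\delta) \tag{6}
$$

*runs of the experiment in Section 3.1. For every $k$-qubit channel $\mathcal C$ of rank at most $r$, with probability at least $1-\delta$ it returns a channel satisfying $\|\hat{\mathcal C}-\mathcal C\|_\diamond\le\epsilon$.*

The rank assumption is needed only to prevent the algorithm from aborting.

**Theorem 2.** *For every channel $\mathcal C$, of any rank, the probability that Algorithm 1 returns a channel with $\|\hat{\mathcal C}-\mathcal C\|_\diamond>\epsilon$ is at most $\delta$.*

This gives a confidence region that is valid without prior knowledge: report the $\epsilon$-ball around $\hat{\mathcal C}$, or the set of all channels after an abort.

The next result shows that the base $9$ cannot be lowered.

**Theorem 3.** *Let $0<\epsilon\le1/3$. Suppose that a non-adaptive local experiment with $N$ runs learns every $k$-qubit channel of rank at most two to diamond-norm accuracy $\epsilon$, with probability at least $2/3$. Then*

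$$
N\ge\frac{9^k}{324\,\epsilon^2\ln(6^k/\epsilon)} .
$$

Theorems 1 and 3 immediately give the sampling complexity.

**Corollary 1.** *Let $N^*(k,r,\epsilon)$ be the least number of runs with which a non-adaptive local experiment learns all channels of rank at most $r$ to diamond-norm accuracy $\epsilon$, with probability at least $2/3$. If $r\ge2$, $\epsilon\le1/3$ and $\log(r/\epsilon)=o(k)$, then*

$$
N^*(k,r,\epsilon)=9^{k+o(k)}=d^{\,2\log_23+o(1)} .
$$

The method also applies to the Pauli data of [2], with uniformly random settings.

**Corollary 2.** *If the output qubits are measured along random Pauli axes, Theorems 1 and 2 hold with $9^k$ replaced by $(6+3\sqrt2)^k\le d^{3.36}$.*

Theorems 1 and 2 and Corollary 2 are proved in Appendix C. Theorem 3 is proved in Appendix D.

## 6 Conclusions and outlook

For ranks $2\le r\le2^{o(k)}$ and fixed accuracy $\epsilon\le1/3$, non-adaptive single-qubit QPT in diamond norm has sampling complexity $9^{k+o(k)}$. The factor $d^2$ paid when converting the PLS bound can be removed, and the remaining exponential is unavoidable.

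Three questions remain. First, the powers of $k$, $r$ and $1/\epsilon$ in (6) are large, and we do not expect them to be optimal. Second, the nets in Lemma 1 can have doubly exponential size in $k$, so Algorithm 1 is not a practical replacement for PLS. Third, for the three Pauli axes we only place the optimal base between $9$ and $6+3\sqrt2$. The extra axes enter solely through inequality (4).

## References

[1] I. L. Chuang and M. A. Nielsen. "Prescription for experimental determination of the dynamics of a quantum black box". J. Mod. Opt. 44, 2455 (1997).

[2] T. Surawy-Stepney, J. Kahn, R. Kueng and M. Guţă. "Projected least-squares quantum process tomography". Quantum 6, 844 (2022). arXiv:2107.01060.

[3] M. Guţă, J. Kahn, R. Kueng and J. A. Tropp. "Fast state tomography with optimal error bounds". J. Phys. A 53, 204001 (2020).

[4] A. Afham, S. Sen and M. Tomamichel. "Fast and sure-ious quantum process tomography". arXiv:2609.39941.

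[5] A. Oufkir. "Sample-optimal quantum process tomography with non-adaptive incoherent measurements". arXiv:2301.12925.

[6] C. Bravo-Prieto, W. Gong and A. A. Mele. "Quantum memory advantage for quantum process tomography". arXiv:2607.13476.

[7] A. A. Mele and L. Bittel. "Optimal learning of quantum channels in diamond distance". Preprint (2025).

[8] K. Chen, F. Girardi, A. Oufkir, N. Yu and Z. Zhang. "Quantum channel tomography: optimal bounds and a Heisenberg-to-classical phase transition". arXiv:2604.17369.

[9] K. Chen and A. Oufkir. "Near-optimal incoherent tomography of low-rank quantum channels". arXiv:2609.23752.

[10] S. Grewal, M. Gupta, W. He, A. Sen and M. Singhal. "Nearly time-optimal pure state tomography with Pauli measurements". arXiv:2601.04444.

[11] J. Acharya, A. Dharmavarapu, Y. Liu and N. Yu. "Pauli measurements are near-optimal for single-qubit tomography". Preprint (2025).

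[12] J. Watrous. *The Theory of Quantum Information*. Cambridge University Press (2018).

[13] L. Innocenti et al. "Shadow tomography on general measurement frames". PRX Quantum 4, 040328 (2023).

[14] A. Caprotti, J. Morris and B. Dakić. "Post-processing optimization and optimal bounds for non-adaptive shadow tomography". arXiv:2601.16266.

[15] H.-Y. Huang, R. Kueng and J. Preskill. "Predicting many properties of a quantum system from very few measurements". Nat. Phys. 16, 1050 (2020).

[16] M. Sion. "On general minimax theorems". Pacific J. Math. 8, 171 (1958).

[17] C. King. "Maximal p-norms of entanglement breaking channels". Quantum Inf. Comput. 3, 186 (2003).

[18] A. Montanaro and T. J. Osborne. "Quantum boolean functions". Chicago J. Theor. Comput. Sci. (2010). See also C. King, arXiv:1210.8412, Corollary 2.

[19] J. A. Tropp. "User-friendly tail bounds for sums of random matrices". Found. Comput. Math. 12, 389 (2012).

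[20] Y. G. Yatracos. "Rates of convergence of minimum distance estimators and Kolmogorov's entropy". Ann. Statist. 13, 768 (1985).

# Appendix

## A The linear estimators of Section 3

### A.1 Proof of Proposition 1

We begin with the output measurement alone.

**Lemma 2.** *For every Hermitian $O$ on $k$ qubits there is a real function $f_O$ with*

$$
d\,\mathsf E_yf_O(y)\rho_y=O,\qquad d\,\mathsf E_yf_O(y)^2\rho_y\le(3/2)^k\|O\|_2^2\,\mathbb 1 .
$$

*Proof.* Call $f$ unbiased if it satisfies the first identity. We first fix a state $\rho$ and construct an unbiased $f$, depending on $\rho$, with

$$
d\,\mathsf E_yf(y)^2\,\mathrm{Tr}(\rho\rho_y)\le(3/2)^k\|O\|_2^2. \tag{7}
$$

We use induction on $k$, the case $k=0$ being trivial. Write $O=\mathbb 1\otimes O_0+\sum_{s=1}^3\sigma_s\otimes O_s$. Let $z$ be the Bloch vector of the first qubit of $\rho$. For a vertex $u$, put

$$
g(u)=z+3(1-z\cdot u)u,\qquad O(u)=O_0+\sum_sg_s(u)O_s .
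$$

Since $\mathsf E_ug(u)=0$ and $\mathsf E_ug(u)u^\top=\mathbb 1$, we have $\mathsf E_u(\mathbb 1+u\cdot\sigma)\otimes O(u)=O$.

Define $f(u,\cdot)$ by applying the induction hypothesis to $O(u)$ and the state of the other qubits given outcome $u$. If that outcome has probability zero, use any state. Then $f$ is unbiased, and the left side of (7) is at most

$$
(3/2)^{k-1}\,\mathsf E_u(1+z\cdot u)\|O(u)\|_2^2 .
$$

Let $a\in\mathbb R$, $b\in\mathbb R^3$ and $t=b\cdot z$. Expanding and using (4),

$$
\begin{aligned}
\mathsf E_u(1+z\cdot u)(a+b\cdot g(u))^2&=(a+t)^2+3|b|^2-9\,\mathsf E_u(b\cdot u)^2(z\cdot u)^2\\
&\le3a^2+\tfrac32t^2+3|b|^2-\tfrac95t^2\\
&\le3(a^2+|b|^2).
\end{aligned} \tag{8}
$$

Apply this to each coordinate of $O_0,\dots,O_3$ in an orthonormal Hermitian basis. Since $\|O\|_2^2=2\sum_{s=0}^3\|O_s\|_2^2$, we obtain (7).

It remains to remove the dependence on $\rho$. The left side of (7) is convex and continuous on the affine space of unbiased functions, and linear on the compact convex set of states. By Sion's theorem [16], the infimum over $f$ and the maximum over $\rho$ can be exchanged. The infimum is attained, because the maximum over $\rho$ is at least $\mathsf E_yf^2$. So a single $f$ satisfies (7) for all states. ∎

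Now let $Z$ be Hermitian. Put

$$
Z_x=\mathrm{Tr}_{\rm in}[Z(\mathbb 1\otimes X_x^\top)],\qquad \hat z(x,y)=d\,f_{Z_x}(y).
$$

By (3), $d\,\mathsf E_xZ_x\otimes\rho_x^\top=Z$. Therefore

$$
\mathbb E\hat z=d\,\mathsf E_x\mathrm{Tr}[Z_x\mathcal C(\rho_x)]=\mathrm{Tr}(ZJ),\qquad \mathbb E\hat z^2\le6^k\,\mathsf E_x\|Z_x\|_2^2 .
$$

For $Z=O\otimes Q^\top$ the last average is $\|O\|_2^2\nu(Q)$. In general, write $Z=\sum_PZ_P\otimes P^\top$. Then

$$
\mathsf E_x\|Z_x\|_2^2=\sum_P3^{|P|}\|Z_P\|_2^2\le(3/2)^k\|Z\|_2^2 .
$$

For non-Hermitian $Z$, treat its Hermitian and anti-Hermitian parts separately. ∎

### A.2 Proof of Lemma 1

By Chebyshev's inequality, the mean of $Cv/\eta^2$ runs estimates a given entry within $\eta/8$ with probability at least $3/4$. Take the median of $n$ such means, separately for real and imaginary parts. Its error is at most $\eta/4$, except with probability $2e^{-n/8}$.

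Each unit sphere has a $1/4$-net with at most $9^{2M}$ points. With $n=CM\log(2/\delta)$, all entries on the nets are estimated within $\eta/4$, with probability at least $1-\delta$.

Choose $\hat A$ to minimise the largest discrepancy with these estimates. Then the entries of $\hat A-A$ on the nets are at most $\eta/2$. The operator norm is at most twice the maximum over $1/4$-nets, which proves the claim. For Hermitian matrices the same holds with diagonal entries. ∎

## B Proof of Proposition 2

### B.1 A cover on the input side

Fix $\phi$ and an integer $l=\beta k$. For a set $F$ of $l$ qubits, let $Q_F$ be the support projection of $\mathrm{Tr}_F|\phi\rangle\langle\phi|$, tensored with $\mathbb 1_F$. Define

$$
Q=\binom kl^{-1}\sum_{|F|=l}Q_F,\qquad G=d\,\mathsf E_x\mathrm{Tr}(QX_x)^2\rho_x .
$$

**Lemma 3.** *The following hold.*

1. *$|\phi\rangle\langle\phi|\le Q$, $\mathrm{Tr}\,Q\le4^l$, and $|\mathrm{Tr}(QX_x)|\le d$.*
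2. *$\nu(Q)\le(k+1)(3/2)^k\,2^{(\beta-h(\beta))k}$.*
3. *For $q\ge1$, $\|G\|_{\tau,q}\le\kappa_q^k\,\nu(Q)$, where*

$$
\kappa_q=\Big[\tfrac12(1+3^{-1/2})^q+\tfrac12(1-3^{-1/2})^q\Big]^{1/q}.
$$

*Proof.* (1) Each $Q_F$ is a projection fixing $\phi$. The reduced state has rank at most $2^l$, and $\|\mathrm{Tr}_FX_x\|_\infty=2^{k-l}$. The three claims follow.

(2) We have $\tau(PQ_F)=0$ unless $F$ avoids the support of $P$. By Cauchy–Schwarz,

$$
\tau(PQ)^2\le\binom kl^{-2}\binom{k-|P|}{l}\sum_F\tau(PQ_F)^2 .
$$

The binomial theorem gives $\binom{k-|P|}{l}2^l\le3^{k-|P|}$. Also $\sum_P\tau(PQ_F)^2=\tau(Q_F)\le4^l/2^k$. Hence

$$
\nu(Q)\le(3/2)^k\,2^l\binom kl^{-1}.
$$

Now use $\binom kl\ge2^{kh(\beta)}/(k+1)$.

(3) We use an inequality of King [17]: for positive matrices $R_i,A_i$,

$$
\Big\|\sum_iR_i\otimes A_i\Big\|_{\tau,q}\le\Big\|\sum_i\|A_i\|_{\tau,q}R_i\Big\|_{\tau,q}. \tag{9}
$$

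We recall its proof. Rescale so that $\|A_i\|_{\tau,q}=1$. Put $R=(R_1^{1/2},R_2^{1/2},\dots)$, $T=R\otimes\mathbb 1$ and $A=\bigoplus_i\mathbb 1\otimes A_i$. The Lieb–Thirring inequality states that $\mathrm{Tr}(TAT^*)^q\le\mathrm{Tr}[(T^*T)^qA^q]$. After normalising the trace on the second factor, the right side equals $\mathrm{Tr}(R^*R)^q=\mathrm{Tr}(\sum_iR_i)^q$. This is (9).

For a real function $f=\sum_Pc_Px^P$, let $G_f=d\,\mathsf E_xf(x)^2\rho_x$. We show by induction that $\|G_f\|_{\tau,q}\le\kappa_q^k\,\mathsf Ef^2$. Write $f(u,x')=a(x')+u\cdot b(x')$, so that

$$
G_f=\mathsf E_u(\mathbb 1+u\cdot\sigma)\otimes G_{f(u,\cdot)} .
$$

By (9) and the induction hypothesis, $\|G_f\|_{\tau,q}$ is at most $\kappa_q^{k-1}$ times the norm of

$$
\mathsf E_u\|a+u\cdot b\|^2(\mathbb 1+u\cdot\sigma)=\Big(\|a\|^2+\tfrac13\|b\|^2\Big)\mathbb 1+\tfrac23\sum_s\langle a,b_s\rangle\sigma_s .
$$

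Here norms and inner products of functions are in $L^2(x')$. The coefficient of $\mathbb 1$ is $\mathsf Ef^2$. The vector multiplying $\sigma$ has length at most $\frac23\|a\|\|b\|\le\mathsf Ef^2/\sqrt3$. So this matrix has norm at most $\kappa_q\mathsf Ef^2$. Taking $f(x)=\mathrm{Tr}(QX_x)$ finishes the proof. ∎

### B.2 A cover on the output side

Put

$$
\alpha=\frac{\sqrt3-1}{4},\qquad j=\Big\lfloor\frac{(k+1)\alpha}{1+\alpha}\Big\rfloor,\qquad\omega=\frac{3}{(1+\alpha)^2}=8(2-\sqrt3).
$$

Numerically, $\alpha/(1+\alpha)=0.15470\ldots$ and $\omega<2.144$. Define

$$
\mathcal T(A)=\binom kj^{-1}\sum_{|F|=j}\ \sum_{\mathrm{supp}P\subseteq F}PAP=\binom kj^{-1}\sum_{|F|=j}2^j\,\mathrm{Tr}_FA\otimes\mathbb 1_F .
$$

For $A\ge0$, these two expressions show that

$$
\mathcal T(A)\ge A,\qquad \mathrm{Tr}\,\mathcal T(A)=4^j\,\mathrm{Tr}A,\qquad\|\mathcal T(X_y)\|_\infty\le d. \tag{10}
$$

**Lemma 4.** *Let $\Sigma\ge0$ and $\dim U=M$. For $(p,q)=(2,\frac76)$ and for $(p,q)=(4,\frac32)$,*

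$$
\mathsf E_y\mathrm{Tr}(\Sigma\rho_y)\,\|\Pi_U\mathcal T(X_y)\Pi_U\|_2^2\le(k+1)^2\omega^kM\Big(\frac Md\Big)^{1-2/p}\|\Sigma\|_{\tau,q}.
$$

*Proof.* We have $\mathcal T(P)=t_{|P|}P$, where $t_w=4^j\binom{k-w}{j}/\binom kj$. The binomial theorem gives $\binom{k-w}{j}(\sqrt3-1)^j\le3^{(k-w)/2}$. Our choice of $j$ maximises $\binom kj\alpha^j$, so $\binom kj\alpha^j\ge(1+\alpha)^k/(k+1)$. Together these give

$$
3^wt_w^2\le(k+1)^2\omega^k. \tag{11}
$$

In the orthonormal basis $P/\sqrt d$, the matrix $\mathcal T(X_y)$ has coordinate vector $d^{-1/2}\Lambda e(y)$, where

$$
\Lambda=\mathrm{diag}\big(3^{|P|/2}t_{|P|}\big),\qquad e(y)=\bigotimes_i(1,\sqrt3\,y_i).
$$

Let $H=\mathsf E_y\mathrm{Tr}(\Sigma\rho_y)e(y)e(y)^\top$. Let $\mathbf P$ be the projection $A\mapsto\Pi_UA\Pi_U$, which has rank $M^2$. The quantity to be bounded is $d^{-1}\mathrm{Tr}(\Lambda\mathbf P\Lambda H)$. By (11) and Hölder's inequality, it is at most

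$$
d^{-1}(k+1)^2\omega^k\,M^{2-2/p}\,d^{2/p}\,\|H\|_{\tau,p}.
$$

It remains to prove $\|H\|_{\tau,p}\le\|\Sigma\|_{\tau,q}$. Quantum hypercontractivity [18] states that, for $1<q\le2$,

$$
\sum_P(q-1)^{|P|}\tau(P\Sigma)^2\le\|\Sigma\|_{\tau,q}^2. \tag{12}
$$

By (2), $H=\sum_P\tau(P\Sigma)\bigotimes_iH_{P_i}$. The single-qubit factors are $H_0=\mathbb 1_4$ and

$$
H_s=\big(|0\rangle\langle s|+|s\rangle\langle0|\big)/\sqrt3,\qquad s=1,2,3 .
$$

They are mutually orthogonal, and $\tau(H_s^2)=1/6$ for $s\ge1$. Thus $\|H\|_{\tau,2}^2=\sum_P6^{-|P|}\tau(P\Sigma)^2$, and (12) settles $p=2$.

For $p=4$, separate the first factor. Write $H=A+E$, with $A=\mathbb 1_4\otimes Y_0$ and $E=\sum_{s\ge1}H_s\otimes Y_s$, where the $Y_s$ are Hermitian. Set $a=\|Y_0\|_{\tau,4}^2$ and $b=\sum_{s\ge1}\|Y_s\|_{\tau,4}^2$.

Conjugation by $\mathrm{diag}(1,-1,-1,-1)\otimes\mathbb 1$ fixes $A$ and negates $E$. Hence the terms of $\tau(H^4)$ that are odd in $E$ vanish. The others satisfy

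$$
\tau(AEAE)\le\tau(A^2E^2)=\frac16\sum_{s\ge1}\tau(Y_0^2Y_s^2)\le\frac{ab}{6},\qquad \tau(E^4)=\frac1{18}\tau\Big[\Big(\sum_{s\ge1}Y_s^2\Big)^2\Big]\le\frac{b^2}{18}.
$$

Therefore $\tau(H^4)\le a^2+ab+b^2/18\le(a+b/2)^2$. Iterating over the factors gives

$$
\|H\|_{\tau,4}^2\le\sum_P2^{-|P|}\tau(P\Sigma)^2 ,
$$

and (12) applies with $q=3/2$. ∎

### B.3 Estimation outside a small subspace

Lemma 4 controls only the average variance over directions. This is enough, because the directions with large variance can be identified from the data.

**Lemma 5.** *Let $Y$ be a random Hermitian $M\times M$ matrix with $\|Y\|_\infty\le v$ and $\mathbb E\|Y\|_2^2\le vM$, where $v\ge1$. Let $\xi\in(0,1)$. From $Cv\xi^{-2}\log(2M/\delta)$ independent copies one can find, with probability at least $1-\delta$, a subspace $U_1$ of codimension at most $M/4$ and a Hermitian $\hat A$ on $U_1$ with*

$$
\|\hat A-\Pi_{U_1}(\mathbb EY)\Pi_{U_1}\|_\infty\le\xi .
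$$

*Proof.* We use two inequalities from [19] for the mean of $n$ independent copies of a Hermitian $M\times M$ matrix $Z$ with $\|Z\|_\infty\le L$.

- *Chernoff.* If $Z\ge0$ and $\mathbb EZ=\mathbb 1$, the mean lies between $\mathbb 1/2$ and $2\cdot\mathbb 1$, except with probability $2Me^{-n/(8L)}$.
- *Bernstein.* The mean is within $\xi$ of $\mathbb EZ$ in operator norm, except with probability $2M\exp[-n\xi^2/(2\|\mathbb EZ^2\|_\infty+2L\xi)]$.

Let $\Gamma=\mathbb EY^2+v\mathbb 1$, and let $\hat\Gamma$ be its empirical version from the first half of the copies. Apply the Chernoff bound to $\Gamma^{-1/2}(Y^2+v\mathbb 1)\Gamma^{-1/2}$, which has norm at most $2v$. With probability at least $1-\delta/2$, we get $\Gamma/2\le\hat\Gamma\le2\Gamma$. In particular, $\mathrm{Tr}\,\hat\Gamma\le4vM$.

Let $U_1$ be spanned by the eigenvectors of $\hat\Gamma$ with eigenvalue at most $16v$. Its codimension is at most $M/4$, and

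$$
\mathbb E(\Pi_{U_1}Y\Pi_{U_1})^2\le\Pi_{U_1}\Gamma\,\Pi_{U_1}\le32v\,\mathbb 1 .
$$

Now apply the Bernstein bound to $\Pi_{U_1}Y\Pi_{U_1}$, using the second half of the copies. ∎

### B.4 The halving routine

Choose the integer $n\ge0$ with $4^n\le\xi M/4<4^{n+1}$. Then $n\le k/2$ and $M\le16\cdot4^n/\xi$. We will define an operator $A$ on $U$ with

$$
A\ge\Pi_U\mathcal C(\phi)\Pi_U,\qquad \mathrm{Tr}A\le4^n. \tag{13}
$$

We will also find a subspace $U_1\subseteq U$ of codimension at most $M/4$, and an estimate $\hat A$ within $\xi$ of the compression of $A$ to $U_1$.

These suffice. Let $U_2\subseteq U_1$ be spanned by the eigenvectors of $\hat A$ with eigenvalue at most $2\xi$, and return $U'=U\ominus U_2$. On $U_1\ominus U_2$ the quadratic form of $A$ exceeds $\xi$, so this space has dimension at most $4^n/\xi\le M/4$. Hence $\dim U'\le M/2$. The compression of $\mathcal C(\phi)$ to $U_2$ has rank at most $r$ and norm at most $3\xi$, so its trace is at most $3r\xi$.

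If $k<20$, take $A=\Pi_U\mathcal C(\phi)\Pi_U$ and $U_1=U$. Proposition 1 and Lemma 1 give the estimate, since $M$ is bounded by a constant. Assume now that $k\ge20$. Then

$$
0.11k\le j\le0.163k,\qquad j\le0.155k+1 .
$$

**Case 1: $n<j+k/8$.** Use the input cover with $l=n$, and take $A=\Pi_U\mathcal C(Q)\Pi_U$ and $U_1=U$. Lemma 3 gives (13).

Here $\beta\le0.288$. Since $h(0.288)>0.866$, concavity gives $h(\beta)\ge3\beta$. By Proposition 1 and Lemma 3, each entry $\langle\psi|A|\psi\rangle$ has an unbiased estimator with second moment at most

$$
6^k\nu(Q)\le v:=(k+1)\,9^k4^{-n}.
$$

Thus $vM\le16(k+1)9^k/\xi$, and Lemma 1 needs at most $C9^kk\,\xi^{-3}\log(2/\delta)$ runs.

**Case 2: $n\ge j+k/8$.** Use the input cover with $l=n-j$, so that $1/8\le\beta\le2/5$. Define

$$
Y=d\,\mathrm{Tr}(QX_x)\,\Pi_U\mathcal T(X_y)\Pi_U .
$$

By (3), its mean is $A=\Pi_U\mathcal T(\mathcal C(Q))\Pi_U$. Lemma 3 and (10) give (13), as well as $\|Y\|_\infty\le8^k$. Moreover,

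$$
\mathbb E\|Y\|_2^2=d^2\,\mathsf E_y\mathrm{Tr}[\mathcal C(G)\rho_y]\,\|\Pi_U\mathcal T(X_y)\Pi_U\|_2^2 .
$$

Each Kraus operator is a contraction, so $\|\mathcal C(G)\|_{\tau,q}\le r\|G\|_{\tau,q}$. Lemmas 3 and 4 now give

$$
\frac{\mathbb E\|Y\|_2^2}{M}\le(k+1)^3r\,9^k\Big[\tfrac23\,\omega\kappa_q\,2^{\beta-h(\beta)}\Big]^k\Big(\frac Md\Big)^{1-2/p}. \tag{14}
$$

Direct evaluation gives $\kappa_{7/6}<1.03$ and $\kappa_{3/2}<1.084$. Hence

$$
\tfrac23\,\omega\kappa_{7/6}<2^{0.559},\qquad\tfrac23\,\omega\kappa_{3/2}<2^{0.632}.
$$

For $1/4\le\beta\le2/5$, take $p=2$. The concave function $h(\beta)-\beta$ exceeds $0.561$ at both endpoints. So the bracket in (14) is below one.

For $1/8\le\beta\le1/4$, take $p=4$. We have

$$
(M/d)^{1/2}\le4\xi^{-1/2}2^{j+l-k/2}\le8\xi^{-1/2}2^{(\beta-0.345)k}.
$$

The last two factors of (14) therefore have product at most $8\xi^{-1/2}2^{(0.287+2\beta-h(\beta))k}$. The concave function $h(\beta)-2\beta$ exceeds $0.293$ at both endpoints, so this product is at most $8\xi^{-1/2}$.

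In both ranges, Lemma 5 applies with $v=8(k+1)^3r\,\xi^{-1/2}9^k$. It needs at most $C9^kk^3r\,\xi^{-5/2}\log(d/\delta)$ runs. This proves Proposition 2. ∎

## C Proofs of Theorems 1 and 2

### C.1 One pass through the loop

**Lemma 6.** *Suppose the estimates in Steps 2 and 3 have their stated accuracy.*

1. *For a channel of any rank, there is a contraction $L$ from $\mathbb C^r$ to the environment of $V$ such that*

$$
\|(V-(\mathbb 1\otimes L)\hat B)\Pi_{W'}\|_\infty\le6\sqrt\gamma .
$$

   *Moreover, $\|\hat B\|_\infty\le2$.*

2. *If the rank is at most $r$ and all halving calls succeed, then $\dim W'>m/2$.*

*Proof.* (1) Define the matrix $R$ by $R_{ai}=\mathrm{Tr}(K_a^*S_i)$. For $S=\sum_ic_iS_i$,

$$
\|Rc\|^2=\langle S,J(S)\rangle\le\langle S,(\hat J+\lambda)S\rangle\le\|c\|^2 .
$$

So $R$ is a contraction. Since $J(S_i)=\sum_aR_{ai}K_a$, we have $B=TV|_W$ for the contraction $T=\Pi_{U_0}\otimes R^\top$. In particular, $\|B\|_\infty\le1$ and $\|\hat B\|_\infty\le2$.

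For a unit vector $\phi\in W'$ we have $\|TV\phi\|\ge1-12\gamma$. Trace preservation gives $\|V\phi\|=1$. As $0\le T^*T\le\mathbb 1$,

$$
\|(\mathbb 1-T^*T)V\phi\|^2\le1-\|TV\phi\|^2\le24\gamma .
$$

Also $T^*TV\phi=(\mathbb 1\otimes\bar R)B\phi$. Taking $L=\bar R$ gives error at most $\sqrt{24\gamma}+\gamma\le6\sqrt\gamma$.

(2) Each basis vector undergoes at most $k$ halvings, and so loses output weight at most $3kr\xi=\gamma$. Therefore

$$
\mathrm{Tr}J_{U,W}=\mathrm{Tr}[\Pi_U\mathcal C(\Pi_W)]\ge(1-\gamma)m .
$$

Let $\lambda_i$ be the ordered eigenvalues of $J_{U,W}$. At most $r$ are non-zero, and $|\lambda_i-\hat\lambda_i|\le\lambda$. Write $B_i=\Pi_{U_0}J(S_i)\Pi_W$. For a retained index, $s_i=\Pi_{U_0}s_i\Pi_W$, so

$$
\|B_i\|_2^2\ge\langle s_i,J(S_i)\rangle^2\ge\frac{(\hat\lambda_i-\lambda)^2}{\hat\lambda_i+\lambda}\ge\hat\lambda_i-3\lambda\ge\lambda_i-4\lambda .
$$

For any other index $i\le r$, we have $\lambda_i\le2\lambda$. Summing gives $\|B\|_2^2\ge(1-5\gamma)m$.

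All $m$ singular values of $B$ are at most one. Hence more than half of them have square at least $1-10\gamma$. The corresponding singular values of $\hat B$ are at least $1-11\gamma$. ∎

### C.2 Joining the pieces

Suppose the loop finishes with accurate estimates in Steps 2 and 3. Then $\mathbb C^d=\bigoplus_tW'_t$, with at most $k$ summands.

The contractions $L_t$ of Lemma 6 have ranges spanning at most $rk$ dimensions. After enlarging and rotating the environment of $V$, we may assume they map into $\mathbb C^{rk}$. By Cauchy–Schwarz, the operator (5) built from them satisfies

$$
\|V-V_{\mathbf L}\|_\infty\le6\sqrt{k\gamma}=\theta .
$$

Moving each $L_t$ to the net adds at most $\theta$. The resulting operator has singular values within $2\theta$ of one, so its polar isometry is within $4\theta$ of $V$. Thus some $\mathcal E^*\in\mathcal F$ satisfies $\|\mathcal E^*-\mathcal C\|_\diamond\le8\theta$. All members of $\mathcal F$ have rank at most $rk$, and the usual volume bound allows nets with

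$$
\log|\mathcal F|\le2r^2k^2\log(1+4k/\theta).
$$

We select a member by the minimum-distance method of Yatracos [20]. For an ordered pair $\mathcal E,\mathcal E'\in\mathcal F$, take a maximiser $\rho$ in (1). Let $S$ be the sign of $(\mathbb 1\otimes\sqrt\rho)(J_{\mathcal E}-J_{\mathcal E'})(\mathbb 1\otimes\sqrt\rho)$, equal to zero on its kernel. Put

$$
Z=(\mathbb 1\otimes\sqrt\rho)\,S\,(\mathbb 1\otimes\sqrt\rho).
$$

Then, for every difference $\Delta$ of channels,

$$
\|Z\|_2^2\le2rk,\qquad \mathrm{Tr}[Z(J_{\mathcal E}-J_{\mathcal E'})]=\|\mathcal E-\mathcal E'\|_\diamond,\qquad|\mathrm{Tr}(ZJ_\Delta)|\le\|\Delta\|_\diamond .
$$

Estimate all the numbers $\mathrm{Tr}(ZJ)$ within $\theta$, using Proposition 1 and medians of means. Let $\hat{\mathcal C}\in\mathcal F$ minimise the largest discrepancy with these estimates.

The discrepancy of $\mathcal E^*$ is at most $9\theta$, and hence so is that of $\hat{\mathcal C}$. The operator $Z$ for this pair gives $\|\hat{\mathcal C}-\mathcal E^*\|_\diamond\le18\theta$. Consequently,

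$$
\|\hat{\mathcal C}-\mathcal C\|_\diamond\le26\theta=\epsilon .
$$

### C.3 Failure probability and sample size

There are at most $Ck^2d^2$ estimation calls. Give each one failure probability $\delta/(Ck^2d^2)$. Conditionally on earlier batches, its target is fixed and its data are independent runs. A union bound therefore applies. All logarithms of inverse failure probabilities, and the factor $\log d$, are at most $C\ell$, where $\ell=k\log(2/\delta)$.

The guarantees used in Steps 2–4 hold for every channel. Lemma 6(1) and Appendix C.2 thus prove Theorem 2. If the rank is at most $r$, Proposition 2 and Lemma 6(2) also exclude an abort. This proves the accuracy claim of Theorem 1.

In Step 2, we apply Lemma 1 with $v=9^k$, $M\le4m^2/\xi$ and $\eta=\lambda$.

In Step 3, the entry $\langle\psi|B_i|\phi\rangle$ equals $\mathrm{Tr}(ZJ)$ for a rank-one $Z$ with $\|Z\|_2^2=\|S_i\|_2^2\le1/\lambda$. We apply Lemma 1 to each $B_i$ on a common batch, with $v=9^k/\lambda$, $M\le rm$ and $\eta=\gamma/\sqrt r$.

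In both steps the dimension $m$ cancels. The costs are as follows.

| Step | Number of batches | Runs per batch |
|---|---|---|
| 1 | at most $k^2$ | $C9^kk^3r\,\xi^{-3}\ell$ |
| 2 | at most $k$ | $C9^kr^2\xi^{-1}\gamma^{-2}\ell$ |
| 3 | at most $k$ | $C9^kr^3\gamma^{-3}\ell$ |
| 4 | $1$ | $C9^kr^3k^3\theta^{-2}\log(2k/\theta)\,\ell$ |

Since $\gamma^{-1}\le Ck/\epsilon^2$ and $\xi^{-1}\le Ck^2r/\epsilon^2$, the total is bounded by (6). ∎

### C.4 Proof of Corollary 2

Inequality (4) was used only in (8). Every other argument uses moments of order at most three, which are the same for the Pauli directions. For Pauli measurements, take $g(u)=3u$ in Lemma 2. Then (8) is replaced by

$$
\mathsf E_u(1+z\cdot u)(a+3b\cdot u)^2=a^2+2a\,b\cdot z+3|b|^2\le(2+\sqrt2)(a^2+|b|^2).
$$

Every variance bound and batch size grows by a factor of at most $((2+\sqrt2)/3)^k$. This turns $9^k$ into $(6+3\sqrt2)^k$. ∎

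## D Proof of Theorem 3

The construction uses the familiar fact that the phase of a GHZ state is hard to see with randomly oriented single-qubit measurements. We place such a phase in a Kraus operator of small Choi weight, and mask it with a second Kraus operator.

**The channels.** Let $a=\bigotimes_ia_i$ and $b=\bigotimes_ib_i$ be products of independent Haar-random qubit states. Put $a'=\bigotimes_ia_i^\perp$ and $b'=\bigotimes_ib_i^\perp$, and let $\Pi$ project onto the span of $b$ and $b'$. Let $U$ be an independent Haar-random unitary, and choose $\vartheta$ with $\sin\vartheta=3\epsilon$. Define $\mathcal C_\pm$ by the Kraus operators

$$
K_1=U(\mathbb 1-\Pi/2)^{1/2},\qquad K_2^\pm=\frac{|a\rangle\langle b|+e^{\pm i\vartheta}|a'\rangle\langle b'|}{\sqrt2}.
$$

These are channels, because $(K_2^\pm)^*K_2^\pm=\Pi/2$. On the input $(b+b')/\sqrt2$, their outputs differ by $\sin\vartheta=3\epsilon$ in trace norm. A successful learner must therefore distinguish them.

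**One run.** Splitting outcomes into finer ones can only help the learner. We may thus assume that outcome $o$ has probability $c_o\langle\psi_o|\mathcal C(\phi_o)|\psi_o\rangle$, with $\psi_o,\phi_o$ product unit vectors. Evaluating on the completely depolarising channel shows that $\sum_oc_o=d$.

Fix one outcome, and write $p_\pm=\langle\psi|\mathcal C_\pm(\phi)|\psi\rangle$. Then

$$
|p_+-p_-|\le D:=6\epsilon\,\big|\langle\psi|a\rangle\langle\psi|a'\rangle\langle b|\phi\rangle\langle b'|\phi\rangle\big|\le1 .
$$

Each of the $2k$ qubits contributes to $D^2$ an independent factor $u(1-u)$, with $u$ uniform on $[0,1]$. With expectations now taken over $(a,b,U)$, this gives

$$
s:=\mathbb ED^2=36\,\epsilon^2\,6^{-2k}.
$$

The first Kraus operator gives $p_\pm\ge\zeta/2$, where $\zeta$ is the squared overlap of $\psi$ with a Haar-random unit vector. Conditionally on $a$ and $b$, its density on $[0,1]$ is $(d-1)(1-\zeta)^{d-2}\le d$. Hence

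$$
\mathbb E_U(\sqrt{p_+}-\sqrt{p_-})^2\le d\int_0^1\min\Big(D,\frac{D^2}{\zeta}\Big)\,\mathrm d\zeta=d\,D^2\Big(1+\ln\frac1D\Big).
$$

The function $t\mapsto t(1+\frac12\ln\frac1t)$ is concave. Apply Jensen's inequality and sum over outcomes. For the squared Hellinger distance $\mathsf H^2(\pi,\pi')=\sum_o(\sqrt{\pi_o}-\sqrt{\pi'_o})^2$ between the two laws of one run, we get

$$
\mathbb E\,\mathsf H^2\le d^2s\Big(1+\frac12\ln\frac1s\Big)\le36\,\epsilon^2\,9^{-k}\ln(6^k/\epsilon). \tag{15}
$$

**All runs.** Conditionally on the settings and on $(a,b,U)$, the runs are independent. The quantity $\mathsf H^2$ is subadditive over independent runs, and it bounds the squared total variation distance.

Success with probability $2/3$ for both signs forces the total variation distance to be at least $1/3$, on average over the settings and $(a,b,U)$. The settings do not depend on $(a,b,U)$, so (15) applies to every run. Therefore

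$$
\frac19\le36\,N\epsilon^2\,9^{-k}\ln(6^k/\epsilon),
$$

which is the claimed bound. ∎
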